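# Faster algorithms for convex ordered median problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the single facility ordered median problem in the convex case, where the node weights are non-negative and the rank coefficients are non-negative and non-decreasing. On a tree with $n$ nodes we find an exact solution in $O(n\log n)$ expected time. This improves the $O(n\log^2 n)$ bound of Kalcsics, Nickel, Puerto and Tamir, and it is optimal in the algebraic computation tree model. We also solve the convex problem in $O(n\log^d n)$ expected time in the rectilinear space of fixed dimension $d$, and in $O(mn^2)$ deterministic time on an undirected network with $m$ edges.

*Keywords:* Location theory; Ordered median; Parametric search; Randomized algorithms; Complexity

## 1. Introduction

The ordered median objective contains the median, center, centdian and $k$-centrum criteria as special cases; see Nickel and Puerto [16]. The standard complexity bounds for locating one facility under this objective are due to Kalcsics et al. [12]. In this paper we lower their bounds for the convex model on undirected networks, on trees and in the rectilinear space.

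The data are points $v_1,\dots,v_n$ of a metric space, weights $w_1,\dots,w_n$ and a vector $\Lambda=(\lambda_1,\dots,\lambda_n)$. Write $d_i(x)=w_i\,d(x,v_i)$, and let $d_{(k)}(x)$ be the $k$th smallest of these numbers. An *ordered median* is a point that minimizes

$$M(x)=\sum_{k=1}^n\lambda_k d_{(k)}(x).$$

Throughout the paper the model is *convex*, which means that

$$w_1,\dots,w_n\ge 0,\qquad 0\le\lambda_1\le\dots\le\lambda_n. \tag{1}$$

By the rearrangement inequality [10, Theorem 368], $M(x)$ is then the maximum of $\sum_k\lambda_kd_{\pi(k)}(x)$ over all permutations $\pi$. Hence $M$ is convex wherever all the $d_i$ are, and in particular on every path of a tree.

Table 1 lists the results. We count arithmetic operations and comparisons on real numbers. The randomized algorithms always return an exact optimum, and their expected time bounds hold for every input. We do not improve the bounds of [12] for models that violate (1).

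**Table 1.** Complexity bounds for convex ordered median problems

| Space | Bound in [12] | This paper |
|---|---|---|
| Undirected network | $O(mn^2\log n)$ | $O(mn^2)$ |
| Tree | $O(n\log^2n)$ | $O(n\log n)$ expected, optimal |
| Rectilinear $\mathbb R^d$, $d$ fixed | $O(n\log^{2d}n)$ | $O(n\log^dn)$ expected |
| Discrete tree | $O(n\log^2n)$ | $O(n\log n)$ expected |

The main result is the bound for trees. The algorithm of [12] tests the sign of a derivative at $O(\log n)$ points and sorts the weighted distances at each of them. We know of no faster method for an arbitrary convex $\Lambda$, randomized or not. We show that a test needs the order only up to the amount of mixing that occurs between the test point and the optimum. Orders of this quality can be supplied for all the tests together in the expected time of one sort.

Refining an approximate order on demand is an idea of Cole et al. [7], who used it to count inversions in slope selection. In our problem inversions carry arbitrary weights, so a small error in their number does not determine the sign of a derivative. Lemma 2 takes the place of such an error estimate. Making the tests of a parametric search cheaper as it proceeds is the approach of Frederickson; see [9], and [17] for the $k$-center problem on trees. Keeping only the lines that can reach a given range of ranks follows Lo et al. [13].

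The rectilinear bound of [12] rests on the method of Cohen and Megiddo [5]. Later multidimensional search techniques [1,2] need only $O(\log n)$ recursive calls per dimension, which leads to $O(n\log^{d+1}n)$. We regard the latter as the bound to beat. Our additional saving comes from the one-dimensional case.

Section 2 treats general networks. Section 3 contains the tree algorithm and the lower bound. Sections 4 and 5 derive the rectilinear and the discrete results.

## 2. Finding the convex ordered median of a general network

Consider a connected undirected network with $n$ nodes and $m$ edges. The distances between nodes can be computed in $O(n^3)=O(mn^2)$ time. We show how to minimize $M$ on one edge in $O(n^2)$ time.

On the edge each $d_i$ has at most two linear pieces. The breakpoints cut the edge into at most $n+1$ sub-edges, and $M$ is convex on each of them. The *right order* at $x$ ranks the functions by value at $x$, then by right slope, then by index. A pair of functions changes its right order $O(1)$ times along the edge. Insertion sort takes linear time plus the number of inversions. Therefore, after one initial sort, it gives the right orders at the left ends of all sub-edges in $O(n^2)$ total time.

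Take a sub-edge $[l,r]$. An insertion sort into the order that holds just before $r$ lists the $K$ pairs that cross in $(l,r)$. Call a function *active* if it belongs to a listed pair. An inactive function has a constant rank on $(l,r)$. We store this rank and add the function's contribution to the slope of $M$ to a running sum. The active functions, of which there are at most $2K$, share the remaining ranks.

Let $x$ be the median of the listed crossing points. In $O(K)$ time, an insertion sort of the active functions gives their right order at $x$, and hence the right derivative of $M$ at $x$. If the derivative is negative we replace $l$ by $x$, and otherwise we replace $r$ by $x$. At most half of the listed pairs cross in the new open interval. We discard the others, update the active set and repeat. When the list is empty, $M$ is linear on $[l,r]$, and the stored ranks give its values at both ends in $O(n)$ time.

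A sub-edge thus costs $O(n+K)$, and the initial values of $K$ add up to $O(n^2)$ over the edge. This proves the following theorem.

**Theorem 1.** *Under (1), an ordered median of an undirected network can be found deterministically in $O(mn^2)$ time.*

## 3. Finding the convex ordered median of a tree

Functions with $w_i=0$ occupy the lowest ranks and contribute nothing. We delete them, together with the same number of leading entries of $\Lambda$, but keep their nodes in the tree. We may assume that some function remains and that the last entry of $\Lambda$ is positive, since otherwise $M=0$.

An *ordered partition* of a totally ordered set is a list of non-empty *parts*, in which the elements of each part precede those of the next. No order is stored inside a part. The *span* of a part is the interval from its least to its greatest element.

### 3.1. Bounding a derivative from an ordered partition

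Let $c$ be a point of the tree and $e$ a direction at $c$. The *branch* of $e$ is the component that $e$ enters when $c$ is removed. Let $a_i$ be the derivative of $d_i$ in direction $e$. It equals $-w_i$ if $v_i$ is in the branch, and $w_i$ otherwise.

Suppose that we have an ordered partition of the functions by their values at $c$, in which equal values lie in the same part. Call a part *constant* if all its values are equal. Let $\pi$ list the parts in order, each sorted by non-decreasing $a_i$, and put

$$g(e)=\sum_k\lambda_ka_{\pi(k)}.$$

The directional derivative $M'(c;e)$ is the same expression for the order by value and then by $a_i$. That order differs from $\pi$ only inside parts, so the rearrangement inequality gives

$$M'(c;e)\le g(e),\quad\text{with equality if all parts are constant.} \tag{2}$$

The next lemma bounds $g(e)$ from above. Its hypothesis involves only the orders and not the sizes of the weights.

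**Lemma 2.** *Let $y$ lie in the branch of $e$, and let $a_i^*$ be the slope of $d_i$ on arrival at $y$ along the path from $c$. Let $\pi^*$ order the functions by non-decreasing value at $y$. Denote by $P_k$ and $P_k^*$ the sets of the first $k$ functions in $\pi$ and $\pi^*$. Suppose that*

$$|P_k\setminus P_k^*|\ge|C|$$

*whenever positions $k$ and $k+1$ of $\pi$ lie in the same non-constant part $C$. Then $g(e)\le\sum_k\lambda_ka^*_{\pi^*(k)}$.*

**Proof.** Put $\sigma_i=(d_i(y)-d_i(c))/d(c,y)$. Convexity gives $a_i\le\sigma_i\le a_i^*$. Since $\Lambda\ge0$, it is enough to prove

$$\sum_k\lambda_k\sigma_{\pi(k)}\le\sum_k\lambda_k\sigma_{\pi^*(k)}.$$

Since $\Lambda$ is non-decreasing, summation by parts reduces this to $\sum_{i\in P_k}\sigma_i\ge\sum_{i\in P_k^*}\sigma_i$ for every $k$.

The sets $Y=P_k\setminus P_k^*$ and $Y'=P_k^*\setminus P_k$ have the same size. Let $i\in Y$ and $j\in Y'$. Then $d_i(y)\ge d_j(y)$. Also $d_i(c)\le d_j(c)$, unless both belong to a non-constant part $C$ that contains positions $k$ and $k+1$. Outside this exceptional case, $\sigma_i\ge\sigma_j$.

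It remains to match $Y$ with $Y'$ without using an exceptional pair. If there is no such $C$, any matching will do. Otherwise

$$|Y\cap C|+|Y'\cap C|\le|C|\le|Y|.$$

So we can match $Y\cap C$ into $Y'\setminus C$, match $Y'\cap C$ into $Y\setminus C$, and match the rest arbitrarily. □

We shall obtain the partition at $c$ by combining partitions of subsets.

**Lemma 3.** *Given ordered partitions of two disjoint subsets of a totally ordered set, one can compute in linear time an ordered partition of their union with the following property. Each output part $C$ lies in the span of an input part $B$ with $|C|\le|B|$.*

**Proof.** First compute the minimum and maximum of every input part. Let $z$ be the least element not yet output. At most two input parts have $z$ in their span; let $B$ be one of largest size. Output the longest initial run $C$ of the remaining elements such that $|C|\le|B|$, no element of $C$ exceeds $\max B$, and $C$ does not contain the minimum of a part larger than $B$. This run contains $z$. By the choice of $B$, it contains no element of a larger part.

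To find $C$ and the next $z$, collect the remaining elements of each list part by part. Stop when more than $|B|$ have been collected, or on meeting a part larger than $B$, from which only the minimum is taken. Selection among these $O(|B|)$ elements completes the step in $O(|B|)$ time.

If $|C|=|B|$, charge the step to $C$. Otherwise, either $\max B$ has just been output, and we charge $B$, or the next element is the minimum of a larger part, and we charge that part. Each part is charged at most twice, each time in proportion to its size. □

### 3.2. Ordered partitions of a set of lines

Let $\mathcal L$ be a set of $\nu$ affine functions, called *lines*, on a closed bounded interval $S$. By a fixed symbolic perturbation [8], we assume that their coefficient pairs are in general position. At $s\in S$ we order the lines by perturbed value and then by index. This refines the order by true value. If one line precedes another at two points, it does so at every point between them.

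Let $A_k(s)$ be the set of the first $k$ lines at $s$. It is empty for $k\le0$ and equals $\mathcal L$ for $k\ge\nu$. We measure the mixing at rank $k$ by

$$\delta_k(s,s')=|A_k(s)\setminus A_k(s')|=\tfrac12\,|A_k(s)\,\triangle\,A_k(s')|.$$

Each $\delta_k$ is a pseudometric, and $|\delta_k(s,s')-\delta_{k+1}(s,s')|\le1$.

**Lemma 4.** *Let $s$ lie between $s_1$ and $s_2$, and let $\phi\ge\delta_k(s_1,s_2)$ be an integer. Then $\delta_k(s_1,s)\le\delta_k(s_1,s_2)$, and*

$$A_k(s_1)\cap A_k(s_2)\subseteq A_{k+\phi}(s),\qquad A_{k-\phi}(s)\subseteq A_k(s_1)\cup A_k(s_2).$$

**Proof.** We may assume $0<k<\nu$. Let $X$ be the intersection and $Y$ the union of $A_k(s_1)$ and $A_k(s_2)$. At $s$, every line of $X$ precedes every line outside $Y$. Hence $A_k(s)\supseteq X$ or $A_k(s)\subseteq Y$, and either relation gives the inequality.

A line that precedes a member of $X$ at $s$ does so at $s_1$ or at $s_2$, and so belongs to $Y$. As $|Y|\le k+\phi$, the first inclusion follows. A line outside $Y$ is preceded at $s$ by all of $X$, and $|X|\ge k-\phi$. This gives the second inclusion. □

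We use the following case of Matoušek's partition theorem [14]. In $O(p\log p)$ time, $p$ points in general position in the plane can be divided into classes of size $\Theta(p^{3/4})$, each in the interior of its own triangle, so that every straight line meets the interiors of $O(p^{1/8})$ of the triangles.

**Lemma 5.** *A set of $p$ lines can be preprocessed in $O(p\log p)$ time to give a sorted grid of $O(p^{1/2})$ points, so that the following hold for this set with $\rho=O(p^{7/8})$.*

1. *If no grid point lies strictly between $s$ and $s'$, then $\delta_k(s,s')\le\rho$ for all $k$.*
2. *Any $\delta_k(s,s')$ can be computed in $O(\rho)$ time. A set formed from a constant number of sets $A_k(s)$ by unions, intersections and differences can be listed in time $O(\rho)$ plus its size.*

**Proof.** Apply the partition theorem to the coefficient pairs, and regard the corners of the triangles as lines too. At $s$, the values in a class lie strictly between the least and the greatest value of its three corners. Assign these two numbers, $\mathrm{lo}$ and $\mathrm{hi}$, to every line of the class. Any number lies in the range $(\mathrm{lo},\mathrm{hi})$ of only $O(p^{7/8})$ lines.

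For $1\le k\le p$, let $y^-$ be the $k$th smallest $\mathrm{lo}$ and $y^+$ the $k$th smallest $\mathrm{hi}$. Classes with $\mathrm{hi}\le y^-$ are contained in $A_k(s)$, and classes with $\mathrm{lo}\ge y^+$ are disjoint from it. At least $k-O(p^{7/8})$ lines have $\mathrm{hi}\le y^-$, and at most $k+O(p^{7/8})$ lines have $\mathrm{lo}<y^+$. So the undecided classes hold at most $\rho=O(p^{7/8})$ lines.

By sorting the $O(p^{1/4})$ corner values and selecting among the undecided lines, we describe $A_k(s)$ in $O(\rho)$ time as a union of classes and at most $\rho$ further lines. This proves item 2.

The grid consists of the points where two corner lines cross. Between consecutive grid points the classification of the classes is fixed. Its defining weak inequalities persist at the two ends by continuity. This proves item 1. □

Consider an ordered partition of $\mathcal L$ at $s$, and a part $B$ that is preceded by $k$ lines. We call $B$ *safe* for a target $s^*\in S$ if

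$$|B|=1\quad\text{or}\quad\delta_k(s,s^*)\ge3|B|.$$

The next lemma produces safe parts without knowing the target.

**Lemma 6.** *Let $Z\ge\nu$. In $O(\nu\log\nu)$ time one can set up a randomized data structure that answers a query $s\in S$ in rounds. Each round takes $O(Z)$ time and returns an ordered partition of $\mathcal L$ at $s$. A query may be stopped after any round. Moreover:*

1. *After $O(1+\log\nu)$ rounds of a query, all parts are singletons.*
2. *Fix a target $s^*$ and a sequence of $q$ queries, independently of the random choices. Whatever the stopping rule, the expected total number of rounds that return an unsafe part is $O(\nu(q+\log\nu)/Z)$.*

**Proof.** If $\nu$ is below a constant we simply sort, so assume that $\nu$ is large.

*Blocks.* Put $\beta_i=0.95^i\log_2\nu$, and let $H$ be the last index for which $\beta_H$ exceeds a sufficiently large constant. Set $b_0=\nu$. For $1\le i\le H$, choose $b_i$ uniformly among the $\Theta(\beta_i)$ powers of two in $(2^{\beta_{i+1}},2^{\beta_i}]$. This is the only use of randomness. We have

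$$b_{i-1}^{0.9}\le b_i\le b_{i-1}/2,\qquad b_1\le\nu^{0.95},\qquad b_H=O(1).$$

A *block* of level $i$ is a range of ranks $B=(k,k+b]$, where $b=b_i$ is its *size*, $k$ is a multiple of $b$, and $0\le k<\nu$. The blocks form a hierarchy. The block of level 0 is its root, and from level 1 on the children of a block are the blocks of the next level that it contains. For a block of level at least 1, define the pseudometric

$$D_B=\max\{\delta_{k-20b},\ \delta_{k+21b}\}.$$

By Lemma 4, $D_B(s,s')$ does not decrease as $s'$ moves away from $s$.

*Records.* A *record* $R$ of a block $(k,k+b]$ has a closed interval $I_R$ and a subinterval $\operatorname{dom}R$, its *domain*. It stores a list $L_R$ of at most $61b$ lines, preprocessed by Lemma 5, and the cardinality of a set $X_R$ disjoint from $L_R$. We require

$$X_R\subseteq A_h(s)\subseteq X_R\cup L_R\qquad(s\in I_R,\ \ k-10b\le h\le k+11b). \tag{3}$$

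For these $s$ and $h$, the set $A_h(s)$ consists of $X_R$ and the first $h-|X_R|$ lines of $L_R$. Initially there is only the root record. It has $I_R=\operatorname{dom}R=S$, $L_R=\mathcal L$ and $X_R=\emptyset$, and it satisfies (3) for all $h$.

Now let $R$ be a record, and let $B=(k,k+b]$ be a child of its block. The size of $B$ is at most half that of its parent, so $R$ covers all ranks from $k-20b$ to $k+21b$. Thus Lemma 5, applied to $L_R$, evaluates $D_B$ on $I_R$. Here $\rho=O(b^{35/36})$, so $\rho\le b$ by the choice of $H$.

For $s\in I_R$ and $r\ge0$ we define a closed interval $U(s,r)$. Its right end is the first grid point $u>s$ of $R$ in $I_R$ with $D_B(s,u)>r$. If there is no such point, it is the right end of $I_R$. The left end is defined symmetrically. Binary search finds $U(s,r)$ in $O(b^{0.98})$ time, and Lemmas 4 and 5 give

$$\{u\in I_R:D_B(s,u)\le r\}\subseteq U(s,r)\subseteq\{u\in I_R:D_B(s,u)\le r+b\}. \tag{4}$$

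Suppose that $s\in\operatorname{dom}R$ lies in the domain of no record of $B$. We can then create a record $R'$ of $B$ *under* $R$, with *anchor* $s$. Put $I_{R'}=U(s,4b)=[s_1,s_2]$ and

$$X_{R'}=A_{k-20b}(s_1)\cap A_{k-20b}(s_2),\qquad L_{R'}=\big(A_{k+21b}(s_1)\cup A_{k+21b}(s_2)\big)\setminus X_{R'}.$$

By (4), $D_B(s_1,s_2)\le10b$. Hence $|L_{R'}|\le61b$, and Lemma 4 gives (3).

The domain of $R'$ is the largest interval that contains $s$, lies in $\operatorname{dom}R\cap U(s,2b)$, and avoids the existing domains of records of $B$ under $R$. By induction on the level, all domains of records of one block are disjoint. The ends of the domains under $R$ are grid points of $R$ or ends of $\operatorname{dom}R$. So the records of $B$ under $R$ can be scanned in $O(\rho)$ time. Creating $R'$ costs $O(b\log b)$. Records are kept for all later queries.

*Queries and rounds.* A query $s$ starts by visiting the root record. When a record $R$ is visited, we examine each child $B$ of its block. If a record of $B$ under $R$ has $s$ in its domain, we visit that record. Otherwise $B$ is a *leaf* for this query, and we list the lines whose ranks at $s$ lie in $B$. The leaves form an ordered partition. Leaves of level $H$ are sorted at once.

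We also compute an interval $J(B)$ containing $s$ for each examined block. For the root it is $\mathbb R$. For a block $B$ of size $b$ examined from $R$, take $U(s,24b)$ and move to infinity each end that is also the corresponding end of $I_R$. The intersection of this interval with that of the parent is $J(B)$.

There are $O(\nu/b_i)$ blocks of level $i$, and each is examined at most once. The traversal therefore costs $O(\nu+\nu\sum_ib_i^{-0.02})=O(\nu)$, which we include in the first round.

A leaf of size $b$ and level less than $H$ has *cost* $b\log b=O(\nu)$. To *process* it, we sort its lines into singletons and create a record for it, with anchor $s$, under the visited record of its parent.

A round first processes the unprocessed leaves whose intervals $J(B)$ have the largest right ends, until their total cost reaches $Z$ or none is left. It then does the same with the smallest left ends, and returns the current partition. With linear time weighted selection, a round takes $O(Z)$ time. The leaves have total cost $O(\nu\log\nu)$, which proves item 1.

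*Unsafe parts.* Call a leaf $B$ *needed* if $s^*\in J(B)$. We claim that every other leaf is safe. If $s^*\notin J(B)$, then for some block $B'=(k',k'+b']$, equal to $B$ or an ancestor of it, $s^*$ lies beyond a grid point $u$ with $D_{B'}(s,u)>24b'$. Hence $D_{B'}(s,s^*)>24b'$. Every $h\in[k',k'+b']$ is within $21b'$ of both ranks that define $D_{B'}$. Thus $\delta_h(s,s^*)\ge3b'$, which proves the claim.

If $s^*\ge s$, the needed leaves come first in the selection by right ends. If $s^*\le s$, they come first in the selection by left ends. So a round that returns an unsafe part has processed needed leaves of total cost at least $Z$. It suffices to show that the needed leaves processed in all queries have expected total cost $O(\nu(q+\log\nu))$.

For a block $B$, let $W_B$ be the set of $s\in S$ such that $D_{B'}(s,s^*)$ is at most the size of $B'$ for every non-root block $B'$ on the path from the root to $B$. This is an interval. Call a leaf $B$ of the query $s$ *near* if $s\in W_B$. We treat near leaves and the other needed leaves separately.

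*Near leaves.* We show by induction that at most $2i+1$ records of a block $B$ of level $i$ have a domain that meets $W_B$. This is true for the root.

If such a record has its anchor outside $W_B$, its domain straddles an end of $W_B$. Since domains are disjoint, there are at most two records of this kind.

Next fix a record $R$ of the parent, and consider the first record of $B$ under $R$ with an anchor $s\in W_B$. The earlier domains under $R$ meet $W_B$ only in initial or final segments. So the uncovered portion of $W_B\cap\operatorname{dom}R$ is an interval containing $s$. It lies in $U(s,2b)$ by (4) and the triangle inequality, and the new domain therefore covers it. Hence at most one record of $B$ under $R$ has its anchor in $W_B$. This can happen only if $\operatorname{dom}R$ meets the set $W$ of the parent, which completes the induction.

Processing a near leaf $B$ creates a record with its anchor in $W_B$. The near leaves processed in all queries thus have total cost

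$$O\Big(\sum_i(2i+1)\,\nu\log b_i\Big)=O\Big(\nu\log\nu\sum_i(2i+1)\,0.95^i\Big)=O(\nu\log\nu).$$

*The other needed leaves.* First observe that if the query $s$ visits a record $R$ of a block $B$, and $s\in W_B$, then $s^*\in I_R$. This is clear for the root. Otherwise let $b$ be the size of $B$ and $s_0$ the anchor of $R$. Since $s\in U(s_0,2b)$, we have

$$D_B(s_0,s^*)\le D_B(s_0,s)+D_B(s,s^*)\le3b+b.$$

By induction $s^*$ lies in the interval of the parent record, so (4) gives $s^*\in U(s_0,4b)=I_R$.

Let $B$ be a needed leaf that is not near. Let $B'$, of size $b'$, be the first block on the path from the root to $B$ with $D_{B'}(s,s^*)>b'$. By the observation, $s^*\in I_R$ for the visited record $R$ of the parent of $B'$. Since also $s^*\in J(B')$, we get $s^*\in U(s,24b')$. Therefore

$$b'<D_{B'}(s,s^*)\le25b'. \tag{5}$$

The leaves inside $B'$ are disjoint, so their total cost is at most $b'\log b'$.

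Fix the query $s$. For every power of two $b$, let $\mu(b)$ be $b$ times the number of blocks that would satisfy (5) if $b$ were chosen as a block size. These numbers do not depend on the random choices. We claim that $\sum_b\mu(b)=O(\nu)$.

A block counted in $\mu(b)$ has a rank $h\in\{k-20b,\,k+21b\}$ with $b<\delta_h(s,s^*)\le25b$. There are at least $b$ integers $h'$ with $|h'-h|\le b/2$. Each satisfies $b/2<\delta_{h'}(s,s^*)\le26b$, and so lies between $0$ and $\nu$. A given $h'$ satisfies these inequalities for $O(1)$ powers of two, and for each of them it is used by $O(1)$ blocks. This proves the claim.

Each possible value $b$ of $b_i$ has probability $O(1/\beta_i)$ and satisfies $\log_2b\le\beta_i$. Different levels have disjoint sets of possible values. Hence

$$\mathbb E\sum_{i=1}^H\mu(b_i)\log b_i=O\Big(\sum_b\mu(b)\Big)=O(\nu).$$

So the needed leaves that are not near have expected cost $O(\nu)$ per query. Item 2 follows. □

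### 3.3. The search

The optimal points form a subtree. Let $x^*$ be the one nearest to the node $v_1$, so that the path from any optimal point to $v_1$ passes through $x^*$. Since $M$ is convex and piecewise linear on paths, $x^*$ lies in the branch of a direction $e$ at $c$ if and only if

$$M'(c;e)<0,\quad\text{or}\quad M'(c;e)=0\text{ and }v_1\text{ is in the branch of }e. \tag{6}$$

A *test* at $c$ returns this direction or reports that $c=x^*$.

**The test points.** We choose them by the same two means as [12], centroid search and parametric sorting. Let $Q_1$ be the whole tree. While $Q_t$ contains a node, we test a centroid $c_t$ of its nodes. If $c_t\ne x^*$, let $Q_{t+1}$ be the component of $Q_t\setminus\{c_t\}$ that contains $x^*$. Thus $Q_t$ has at most $n/2^{t-1}$ nodes.

When no node is left, $Q_t$ is an open edge on which all $d_i$ are linear. The deterministic method of Megiddo and Cole [6,15] sorts $n$ linear functions at the unknown point $x^*$ using $O(\log n)$ tests and $O(n\log n)$ further time. One of these tests is at $x^*$ itself. Otherwise the outcomes of all comparisons would hold in a neighborhood of $x^*$. Then $M$ would be linear there, hence constant, contrary to the choice of $x^*$.

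So we find $x^*$ with $O(\log n)$ tests, at points that depend only on the input.

**Batches.** Let the *batch* $N_j$ consist of the functions of the nodes in $Q_j\setminus Q_{j+1}$, and put $\nu_j=|N_j|\le2n\,2^{-j}$. On $Q_{j+1}$ these functions are lines in the single parameter $s=d(c_j,x)$, namely

$$d_i(x)=w_i\big(d(v_i,c_j)+s\big).$$

As soon as $Q_{j+1}$ is known, we set up the structure of Lemma 6 for $N_j$, with $Z_j=2n\,2^{-j/2}$. All these structures are set up in $O(n\log n)$ total time.

**A test at $c\in Q_t$.** We sort the functions of the nodes in $Q_t$ by their values at $c$. Over all tests this costs $O(n\log n)$. We send the query $d(c_j,c)$ to each batch $N_j$ with $j<t$. Functions from different sets are compared by their (perturbed) values and then by index. We then repeat the following *iteration*.

1. Run one round in every batch.
2. Start from the singletons of $Q_t$ and merge in the partitions of $N_{t-1},\dots,N_1$, in this order, by Lemma 3.
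3. Whenever a true value occurs in more than one part, move all functions with that value into a new part.
4. If some direction $e$ satisfies (6) with $g(e)$ in place of $M'(c;e)$, return it. If there is none and all batch partitions consist of singletons, report that $c=x^*$.

By (2) and (6), the answer is always correct.

An iteration takes $O(n)$ time. For step 1 this holds because $\sum_jZ_j=O(n)$. In step 2, the merge with $N_j$ involves only nodes of $Q_j$, so the costs form a geometric series. Step 3 concerns only the extreme values of each part.

For step 4 we sort the weights once, in advance. All parts can then be arranged by $w_i$, or by $a_i$ for a given direction, in linear time. First arrange them by $w_i$, and give each function the mass $\lambda_kw_i$, where $k$ is its position. Let $\Omega>0$ be the total mass and $\Omega_e$ the mass in the branch of $e$. Then $g(e)\ge\Omega-2\Omega_e$. Hence $g(e)$ has to be computed only for the at most two directions with $\Omega_e\ge\Omega/2$.

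**The number of iterations.** For a test point $c\ne x^*$, let $y_c$ be the point at distance $\eta$ from $x^*$ on the path to $c$. The number $\eta>0$ is used only in the analysis. We take it so small that, for every such $c$, the half-open segment $[y_c,x^*)$ contains no node, no test point and no crossing of two functions that differ on it.

Since $c$ and $x^*$ lie in $Q_t$, so does $y_c$. Its parameter in batch $j$ is one of the two numbers $d(c_j,x^*)\pm\eta$. We call them the *targets* of the batch. They depend only on the input.

**Lemma 7.** *Let $c\ne x^*$. If, in some iteration, all parts returned by each batch $N_j$ are safe for the target $d(c_j,y_c)$, then the test ends in that iteration.*

**Proof.** Let $e$ be the direction from $c$ to $x^*$. We verify the hypothesis of Lemma 2 for $y=y_c$, where $\pi^*$ is the order at $y$ by (perturbed) value and index.

Suppose that positions $k$ and $k+1$ lie in a non-constant part $C$. The new parts of step 3 are constant, so $C$ is a subset of a part from step 2. The property in Lemma 3 is preserved under repeated merging. Hence $C$ lies in the span of an original part $B$ with $|B|\ge|C|\ge2$. This part belongs to some batch $N_j$. In that batch write $s=d(c_j,c)$ and $s^*=d(c_j,y)$, and let $h$ be the number of lines before $B$. Then

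$$A_h(s)\subseteq P_k\cap N_j\subseteq A_h(s)\cup B,\qquad P_k^*\cap N_j=A_{h'}(s^*)\ \text{ for some }h'.$$

If $h'\le h$, the set $A_h(s)\,\triangle\,A_{h'}(s^*)$ contains $A_h(s)\setminus A_h(s^*)$. If $h'\ge h$, it contains $A_h(s^*)\setminus A_h(s)$. In both cases it has at least $\delta_h(s,s^*)\ge3|B|$ elements. Therefore

$$2\,|P_k\setminus P_k^*|=|P_k\,\triangle\,P_k^*|\ge3|B|-|B|\ge2|C|.$$

By Lemma 2 and the choice of $\eta$, $g(e)$ is at most the slope of $M$ from $y$ towards $x^*$. This slope is not positive. If $g(e)=0$, the slope is zero and $y$ is optimal. Then the path from $y$ to $v_1$ passes through $x^*$, so $v_1$ is in the branch of $e$. In either case step 4 returns $e$. □

In a test at $c\neq x^*$, every iteration except the last thus contains a round that returns a part unsafe for one of the two targets of its batch. The queries and the targets do not depend on the random choices. By item 2 of Lemma 6, with $q=O(\log n)$, the expected number of such iterations over all tests is

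$$O\Big(\sum_j\frac{\nu_j\log n}{Z_j}\Big)=O\Big(\log n\sum_j2^{-j/2}\Big)=O(\log n).$$

There are $O(\log n)$ last iterations. By item 1, the single test at $x^*$ has $O(\log n)$ iterations. The whole search therefore takes $O(n\log n)$ expected time.

### 3.4. A lower bound

Let $n>6$ and $w\in[1,n]^n$. Build a star whose center $o$ has weight $0$, with $n$ leaves of weights $w_1,\dots,w_n$ at distance $1$ from $o$. Add a leaf $z$ of weight $\omega$ at distance $(n+1)/\omega$, where

$$2n\omega=\sum_{k=1}^nk^2+\sum_{i=1}^nw_i^2-\frac14 .$$

Take $\Lambda=(0,1,2,\dots,n,n)$. The construction needs $O(n)$ operations.

At $o$, the leaf $z$ has the highest rank. The derivative towards any other leaf is at least $n\omega-n^2>0$. If $w_{(k)}$ is the $k$th smallest of the $w_i$, the derivative towards $z$ is

$$\sum_kk\,w_{(k)}-n\omega=\frac12\Big(\frac14-\sum_k(w_{(k)}-k)^2\Big).$$

So a correct algorithm must return $o$ when $w$ is a permutation of $(1,\dots,n)$. It may return $o$ only when $w$ lies in one of the $n!$ disjoint closed balls of radius $1/2$ around these permutations.

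Ben-Or [3] showed that the inputs in $\mathbb R^n$ that follow one path of length $h$ in an algebraic computation tree form a set with $2^{O(n+h)}$ connected components. There are $2^{O(h)}$ paths of length at most $h$, so at most $2^{O(n+h)}$ permutations are handled within $h$ steps. The average time over the permutations is therefore $\Omega(n\log n)$. For a randomized algorithm that never errs, this holds for every outcome of its random choices, and hence in expectation.

The next theorem collects the results of this section.

**Theorem 8.** *Under (1), an ordered median of a tree with $n$ nodes can be found in $O(n\log n)$ expected time. In the algebraic computation tree model, every deterministic or zero-error randomized algorithm for this problem needs $\Omega(n\log n)$ expected time in the worst case, even on stars.*

The algorithm also applies to more general functions on an interval.

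**Corollary 9.** *Let $f_1,\dots,f_n$ be convex piecewise linear functions on a closed bounded interval, each with $O(1)$ pieces, and let $0\le\lambda_1\le\dots\le\lambda_n$. Then $\sum_k\lambda_kf_{(k)}$ can be minimized in $O(n\log n)$ expected time.*

**Proof.** Count both ends of the interval as breakpoints of every function, and let the left end play the role of $v_1$. Take $c_t$ to be the median of the breakpoints in $Q_t$, counted with multiplicity. The $O(n/2^t)$ functions with a breakpoint in $Q_t$ are sorted at $c_t$. Those among them with no breakpoint in $Q_{t+1}$ are lines on $Q_{t+1}$, and they form the batch $N_t$. The budgets $Z_j$ are multiplied by a constant.

In step 4 there are at most two directions, and we compute $g$ for both from a presorted list of all $O(n)$ slopes. The rest of the argument uses only that the functions are convex and piecewise linear. □

## 4. Finding the convex ordered median in the rectilinear space

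Now let $d_i(x)=w_i\|x-v_i\|_1$ on $\mathbb R^d$, with $d$ fixed. Projection onto the bounding box of the $v_i$ increases no distance, so any simplex around this box contains an ordered median. Each $d_i$ is the maximum of $2^d$ affine functions, which we call its *pieces*.

We show by induction on $k$ that $M$ can be minimized on a $k$-dimensional simplex $\Delta$ in expected time $T_k=O(n\log^kn)$. The case $k=1$ is Corollary 9. The inductive step is a multidimensional search by random sampling in the manner of Clarkson [4], and we include it for completeness.

**Subdividing the simplex.** Let $\mathcal H$ be the set of pairs of pieces whose difference takes both signs on $\Delta$. Each pair defines a hyperplane, and $|\mathcal H|=O(n^2)$. If $\mathcal H$ is empty, $M$ is affine on $\Delta$ and a best vertex is optimal.

A pair belongs to $\mathcal H$ exactly when it is in strictly opposite orders at two vertices of $\Delta$. For two given vertices, such inversions can be counted and sampled uniformly in $O(n\log n)$ time by merge sort. We sample from the inversions of all pairs of vertices. A sampled pair of pieces is accepted with probability inverse to the number of pairs of vertices at which it is an inversion. This gives a uniform element of $\mathcal H$ in $O(n\log n)$ expected time.

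Draw a sample of sufficiently large constant size, and triangulate its arrangement inside $\Delta$ into $O(1)$ simplices. By the $\varepsilon$-net theorem [11], with probability at least $1/2$ every open simplex that is crossed by more than half of $\mathcal H$ is crossed by a sampled hyperplane. In that event each new simplex is crossed by at most half of $\mathcal H$.

**Choosing a new simplex.** Minimize $M$ recursively on all facets of the new simplices, and let $y$ be the best point found. Suppose that $y$ is not optimal in $\Delta$. The set

$$E=\{x\in\Delta:M(x)<M(y)\}$$

is convex and meets none of the facets. Hence it lies in the interior of a single new simplex $\Delta'$. Its closure contains $y$, so $y\in\Delta'$.

Choose $\varepsilon\in(0,1]$ so that pieces with different values at $y$ keep their order on $y+\varepsilon(\Delta-y)$. It suffices that $\varepsilon$ times the largest variation of a piece on $\Delta$ be at most a third of the least positive gap between values at $y$. Such an $\varepsilon$ is found in $O(n\log n)$ time.

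In this shrunken copy of $\Delta$, the function $M$ is linear on every segment that starts at $y$. By convexity, $y+\varepsilon(\Delta'-y)$ contains a point of $E$. Extending the segment from $y$ through that point gives a point of $E$ on the boundary of $y+\varepsilon(\Delta'-y)$.

We therefore minimize $M$ on the facets of the shrunken copies of all new simplices that contain $y$. If no point better than $y$ appears, then $y$ is optimal. Otherwise the better point identifies $\Delta'$, and we continue with $\Delta'$ in place of $\Delta$.

The set $\mathcal H$ never grows, and each step halves it with probability at least $1/2$. The expected number of steps is thus $O(\log n)$, and

$$T_k=O\big(\log n\,(T_{k-1}+n\log n)\big).$$

We have proved the following theorem.

**Theorem 10.** *Under (1), and for every fixed $d\ge1$, a rectilinear ordered median in $\mathbb R^d$ can be found in $O(n\log^dn)$ expected time.*

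## 5. The discrete model

Suppose that the facility must be placed at a node of a tree, and that (1) holds. We first compute the continuous solution $x^*$. If it is not a node, the path from $x^*$ to any node passes through an end of the edge containing $x^*$. By convexity, $M$ does not decrease along this path. So the better of the two ends is an optimal node, and the discrete convex problem on a tree is also solved in $O(n\log n)$ expected time.

The tree algorithm uses randomness only to choose the block sizes in Lemma 6. We do not know whether $O(n\log n)$ can be reached deterministically, or whether the exponent of the logarithm in Theorem 10 can be made independent of $d$.
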